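# Undecidability of the Improvement Algorithms for Multiple Objectives Satisficing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Ng, Sim and Song maximize their shortfall-aware multiple objectives satisficing (S-MOS) criterion with two algorithms that alternate between convex problems and never decrease the criterion. We ask whether the level that these algorithms reach can be predicted. We assume finitely many scenarios, a polytope of solutions and exact arithmetic, so that every step is a linear program. The question is undecidable for their Algorithm 1 with two objectives, and for their Algorithm 2 with three. This holds on a fixed instance with at most ten scenarios in which only the starting solution varies. Every subproblem encountered has a unique solution, and the level reached is either below δ or above 1 − δ, for any prescribed rational δ ∈ (0, 1/2). Hence there is no computable iteration bound, and no computable termination criterion guarantees a level close to the limit. The numbers of objectives are sharp: with one objective fewer, lexicographic tie-breaking and termination at the first non-improving iteration, the question is decidable, though PSPACE-hard. We also give a two-objective example in which Algorithm 1 attains a level near one while Algorithm 2 stalls near zero.

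**Keywords:** satisficing, multiple objectives, alternating optimization, undecidability

## 1 Introduction

This paper concerns what can be guaranteed about a heuristic that improves its solution at every iteration. Lam et al. (2013) introduce the S-MOS criterion, a lower bound on the probability that several uncertain objectives all meet their targets. Maximizing it involves a solution and a vector of scaling parameters, and the problem is convex in either one when the other is fixed. Their Algorithm 1 optimizes the two in turn. Their Algorithm 2 also optimizes a common scale together with the solution. They prove that both algorithms produce nondecreasing values, and that Algorithm 2 is exact for a single objective. They leave the termination criterion unspecified, and report convergence in a few iterations on a blending problem. It is natural to seek an iteration bound, a test showing that little further improvement will occur, or a proof that Algorithm 2 is the better method.

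Similar alternation is used for joint chance constraints by Chen et al. (2010) and Zymler et al. (2013). It is well known that such methods can stall at partial optima (see Gorski et al., 2007). Chen and Jiang (2026) show that a related model with scenario-wise scaling is NP-hard to solve globally. These results leave open how hard it is to tell what the heuristic itself will do.

That question has been studied for other algorithms. Disser and Skutella (2019) show that the path of the simplex method can encode NP-hard problems, and Adler et al. (2014) and Fearnley and Savani (2015) obtain PSPACE-completeness for certain pivoting rules. Closest to our setting, Roughgarden and Wang (2016) prove PSPACE-completeness for the k-means method, which is also alternating. These algorithms visit finitely many states, so their outcomes are computable. Undecidability is known for general piecewise affine maps (Koiran et al., 1994; Blondel et al., 2001) and for learning dynamics in games (Andrade et al., 2023), which need not improve any objective. We are not aware of an earlier undecidability result for an ascent method that alternates between linear programs.

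We determine the number of objectives at which each S-MOS algorithm becomes unpredictable. Table 1 gives the results for the finite-scenario model and the conventions of Section 2. The polynomial entry follows from Lam et al., and the others are proved here.

| Objectives | Algorithm 1 | Algorithm 2 |
|---|---|---|
| 1 | decidable, PSPACE-hard | polynomial time |
| 2 | undecidable | decidable, PSPACE-hard |
| 3 or more | undecidable | undecidable |

Table 1: Deciding whether the algorithm ever exceeds a given S-MOS level

In contrast, whether the *global* optimum exceeds a given level is decidable for any number of objectives, by Tarski (1951).

The proof of undecidability has two parts. We first show that the scaling parameters can be made to follow monotone orbits of an arbitrary continuous piecewise affine rule. Such orbits converge, so the usual planar simulations of Turing machines do not apply. However, a scenario in which two objectives both fall short lets the rule depend on the *ratio* of their scaling parameters. We use this one nonlinearity to carry out a universal computation along a convergent planar orbit.

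Section 2 states the model. Section 3 shows how to steer the scaling parameters. Section 4 proves the entries of Table 1 and compares the two algorithms, and Section 5 concludes. Numbered items of Lam et al. refer to their manuscript of December 2010.

**Notations:** We write $N=\{1,\dots,n\}$, $a^+=\max\{a,0\}$ and $\min_{i\in I}\{a_i,1\}=\min\{\min_{i\in I}a_i,1\}$. Inequalities between vectors are componentwise. A tilde marks a random quantity, and a superscript $k$ counts iterations.

## 2 A framework for predicting the algorithms

An *instance* consists of finitely many scenarios with positive rational probabilities, a rational polytope of decisions, and a rational affine map from decisions to target excesses $\tilde x=(x_i(\omega))_{i,\omega}$. Let $\mathcal X$ be the polytope of attainable target excesses. As in Lam et al., we assume that no member of $\mathcal X$ meets all targets in all scenarios.

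Let $N(\tilde x)$ be the set of objectives whose target excess is negative in some scenario. The S-MOS criterion is

$$\alpha(\tilde x)=\max_{u\ge0}f_{N(\tilde x)}(u,\tilde x),\qquad\text{where}\quad f_I(u,\tilde x)=\mathbb E\Big(\min_{i\in I}\{u_i\tilde x_i,1\}\Big),\quad u\in\mathbb R^I .$$

We abbreviate $f_N$ to $f$. Both algorithms start from a rational $\tilde x^0\in\mathcal X$ with $\alpha(\tilde x^0)>0$, and repeat two steps.

**Algorithm 1**

1. Put $I=N(\tilde x^k)$. Let $u^k$ maximize $f_I(u,\tilde x^k)$ over $u\ge0$.
2. Let $\tilde x^{k+1}$ maximize $f_I(u^k,\tilde x)$ over $\mathcal X_I=\{\tilde x\in\mathcal X:\tilde x_i\ge0\ \ \forall i\notin I\}$.

**Algorithm 2**

1. As above.
2. Let $(a,\tilde y)$ maximize $f_I(u^k,\tilde y)$ over $a\ge0$, $\tilde y\in a\mathcal X_I$. Put $\tilde x^{k+1}=\tilde y/a$.

Each step is a linear program with a nonempty compact set of solutions. Its value is positive, so $u^k>0$ and $a>0$. Step 2 of Algorithm 2 is equivalent to maximizing $f_I(au^k,\tilde x)$ over $a\ge0$ and $\tilde x\in\mathcal X_I$. For both algorithms, $N(\tilde x^{k+1})\subseteq N(\tilde x^k)$ and $\alpha(\tilde x^{k+1})\ge\alpha(\tilde x^k)$ (Lam et al., Theorems 6 and 7).

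**Definition 1** *A run selects the lexicographically smallest optimal solution in each step. It ends at the first iteration that does not increase $\alpha$, if there is one. Its limit level is $\alpha^\infty=\sup_k\alpha(\tilde x^k)$. The prediction problem is to decide, given an instance, a starting solution and a rational $\theta$, whether $\alpha^\infty>\theta$.*

The conventions on ties and termination matter only for our decidability result. In the hard instances every step has a unique solution, and an iteration without improvement repeats forever.

Throughout, we fix a rational $\delta\in(0,1/2)$ and put

$$\epsilon=\delta/20,\qquad H=1/\epsilon .$$

## 3 Steering the scaling parameters

We build instances in which Step 2 reads the current scaling parameters and writes their successors into the solution. Step 1 then adopts these successors.

### 3.1 Evaluating a circuit by linear optimization

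**Definition 2** *A circuit with input $r\in\mathbb R^e$, $e\le3$, consists of gates*

$$z_j(r)=\max\{0,A_j(r,z_1(r),\dots,z_{j-1}(r))\},\qquad j=1,\dots,J,$$

*and an output $\Phi(r)=M(r,z(r))$, where the $A_j$ and $M$ are rational affine maps.*

Since $\max\{a,b\}=a+(b-a)^+$, any finite sequence of rational affine operations, maxima and minima can be written as a circuit of polynomially related size.

It is known that such maps arise as solutions of parametric linear programs (Hempel et al., 2015). Enforcing gates through geometrically decreasing weights is also an established device (see, for instance, Fearnley et al., 2024). We need the following quantitative form. Let $C\ge1$ bound the absolute values of all coefficients and constants in the $A_j$. Define

$$\mathcal P=\big\{(r,z): r\in[1-\epsilon,H]^e,\ \ \max\{0,A_j(r,z)\}\le z_j\le2H(2C)^j\ \ \forall j\big\},$$

$$V(r,z)=\sum_{j=1}^J(4C)^{-j}z_j-\sum_{j=1}^e r_j .$$

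**Proposition 1** *We have $|V|\le3H$ on $\mathcal P$. For each $\bar r\in[1-\epsilon,H]^e$, the point $(\bar r,z(\bar r))$ lies in $\mathcal P$, and every $(r,z)\in\mathcal P$ satisfies*

$$V(r,z)-V(\bar r,z(\bar r))\ \ge\ \tfrac12\sum_j(\bar r_j-r_j)^+-\tfrac32\sum_j(r_j-\bar r_j)^+ .\tag{1}$$

*The inequality is strict unless $z=z(r)$.*

**Proof :** The two sums in $V$ lie in $[0,2H]$ and $[0,3H]$, which gives the first claim.

If nonnegative numbers satisfy $a_j\le C(b+\sum_{i<j}a_i)$ for all $j$, then by induction

$$a_j\le C(1+C)^{j-1}b\le(2C)^jb/2 .$$

Taking $a_j=z_j(\bar r)$ and $b=1+\|\bar r\|_1\le4H$ shows that $(\bar r,z(\bar r))\in\mathcal P$. Taking $a_j=|z_j(r)-z_j(\bar r)|$ and $b=\|r-\bar r\|_1$ gives

$$\sum_j(4C)^{-j}|z_j(r)-z_j(\bar r)|\le\tfrac12\|r-\bar r\|_1 .$$

This proves (1) when $z=z(r)$.

For a general $(r,z)\in\mathcal P$, put $\Delta=z-z(r)$. Feasibility gives $\Delta_j\ge-C\sum_{i<j}|\Delta_i|$, and therefore $\Delta_j\ge|\Delta_j|-2C\sum_{i<j}|\Delta_i|$. Since $2C\sum_{j>i}(4C)^{-j}\le\frac23(4C)^{-i}$,

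$$V(r,z)-V(r,z(r))\ge\tfrac13\sum_j(4C)^{-j}|\Delta_j| ,$$

which is positive unless $\Delta=0$. ■

### 3.2 An instance that follows a given orbit

We use $n_0\in\{1,2\}$ *working objectives* and, optionally, one further objective called the *anchor*. A vector $t\in\mathbb R^{n_0}$ will hold the reciprocals of the working scaling parameters. Define

$$R(t)=t_1\quad\text{if }n_0=1,\qquad R(t)=(t_1,\ t_2,\ t_1/t_2)\quad\text{if }n_0=2 .$$

Accordingly $e=1$ or $e=3$. Let $\Phi:\mathbb R^e\to\mathbb R^{n_0}$ be given by a circuit.

**Definition 3** *An orbit $t^{k+1}=\Phi(R(t^k))$, $k\ge0$, is admissible if $t^0$ is rational and the vectors $R(t^k)$ are nondecreasing in $k$ and lie in $[1-\epsilon,H]^e$.*

The decisions of the instance are the points $(r,z)\in\mathcal P$. For each decision, define vectors $m,\ell\in\mathbb R^n$ as follows. The working components of $m$ are $M(r,z)$, and its anchor component is $1$. Further,

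$$\ell_1=1-16\epsilon+\frac{\epsilon^2}{8}V(r,z)\in[1-17\epsilon,\,1-15\epsilon],\qquad \ell_i=\epsilon\quad(i\ne1).$$

Table 2 defines the target excess $\tilde x(r,z)$. Columns of absent objectives are deleted. Each scenario except the main one has probability $\epsilon$, so the main scenario has probability $p_0\ge1-9\epsilon$.

| Scenario | Objective 1 | Objective 2 | Anchor | Included |
|---|---|---|---|---|
| main | $m_1$ | $m_2$ | $1$ | always |
| $1+$ | $r_1$ | $H$ | $H$ | always |
| $1-$ | $-r_1$ | $H$ | $H$ | always |
| $2+$ | $H$ | $r_2$ | $H$ | if $n_0=2$ |
| $2-$ | $H$ | $-r_2$ | $H$ | if $n_0=2$ |
| $3+$ | $H$ | $1/2$ | $H$ | if $n_0=2$ |
| $3-$ | $-r_3/2$ | $-1/2$ | $H$ | if $n_0=2$ |
| loss 1 | $-\ell_1/\epsilon$ | $H$ | $H$ | always |
| loss 2 | $H$ | $-1$ | $H$ | if $n_0=2$ |
| anchor loss | $H$ | $H$ | $-1$ | with the anchor |

Table 2: Target excesses

The loss scenarios ensure that $N(\tilde x)=N$ for every $\tilde x\in\mathcal X$.

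**Theorem 1** *Let $(t^k)$ be an admissible orbit, and put $\tilde x^k=\tilde x(R(t^k),z(R(t^k)))$. Then $\alpha(\tilde x^0)>0$, and Algorithm 1 started at $\tilde x^0$ generates the sequence $(\tilde x^k)$. If the anchor is present, so does Algorithm 2. Moreover:*

1. *Every step has a unique optimal solution.*
2. *$\alpha(\tilde x^{k+1})>\alpha(\tilde x^k)$ whenever $t^{k+1}\ne t^k$.*
3. *If $t_1^{k+1}\le1$ then $\alpha(\tilde x^k)<\delta$. If $t_1^{k+1}=H$ then $\alpha(\tilde x^k)>1-\delta$.*

**Proof :** Define

$$\psi(u,r)=\sum_{i\le n_0}(u_ir_i-1)^++\tfrac12(u_1r_3-u_2)^+,$$

omitting the last term when $n_0=1$. We claim that for all $u\ge0$ and $(r,z)\in\mathcal P$,

$$f(u,\tilde x(r,z))\le p_0\min_{i\in N}\{u_im_i,1\}-\epsilon\,\psi(u,r)-\ell'u,\tag{2}$$

with equality if $u\in[\epsilon,2]^n$.

To see this, remove all terms $u_iH$ from the minima, and remove the term $1$ in scenario $3+$. This can only increase the minima, and it changes nothing when $u\in[\epsilon,2]^n$. For $i\le n_0$, the scenarios $i\pm$ then contribute

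$$\epsilon\big(\min\{u_ir_i,1\}-u_ir_i\big)=-\epsilon(u_ir_i-1)^+ .$$

The scenarios $3\pm$ contribute $\frac\epsilon2(u_2-\max\{u_1r_3,u_2\})$, and the loss scenarios contribute $-\ell'u$. This proves (2).

Fix $k$. Let $\bar u$ have working components $1/t_i^{k+1}$ and anchor component $1$, and put $\bar r=R(t^{k+1})$. Then $\bar u\in[\epsilon,1/(1-\epsilon)]^n$. For every decision,

$$p_0-\ell'\bar u\ \ge\ 1-9\epsilon-\frac{1-13\epsilon}{1-\epsilon}\ \ge\ 3\epsilon .\tag{3}$$

Also,

$$\psi(\bar u,r)=\sum_{j=1}^e\kappa_j(r_j-\bar r_j)^+,\tag{4}$$

where $\kappa_1=\bar u_1$, $\kappa_2=\bar u_2$ and $\kappa_3=\bar u_1/2$ are all at least $\epsilon/2$.

*Step 1.* At $\tilde x^k$ we have $m_i=1/\bar u_i$ for all $i$. Moreover $r=R(t^k)\le\bar r$, so $\psi(\bar u,r)=0$. Hence $f(\bar u,\tilde x^k)=p_0-\ell'\bar u$.

For any $u\ge0$, put $\lambda=\min_i\{u_im_i,1\}$, so that $u\ge\lambda\bar u$. By (2),

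$$f(u,\tilde x^k)\le\lambda(p_0-\ell'\bar u)-\ell'(u-\lambda\bar u).$$

By (3) and $\ell>0$, this is less than $p_0-\ell'\bar u$ unless $\lambda=1$ and $u=\bar u$. Thus $\bar u$ is the unique solution, and

$$\alpha(\tilde x^k)=p_0-\ell'\bar u>0 .$$

If $t_1^{k+1}\le1$, this is at most $1-\ell_1\le17\epsilon$. If $t_1^{k+1}=H$, it is at least $1-9\epsilon-\epsilon-4\epsilon$. This proves Property 3.

*Step 2 of Algorithm 1.* By (2),

$$f(\bar u,\tilde x(r,z))\le W(r,z):=p_0-\epsilon\,\psi(\bar u,r)-\ell'\bar u .$$

Equality holds at $(\bar r,z(\bar r))$, because the working part of $m$ there is $t^{k+2}\ge t^{k+1}$. Let $\bar W=W(\bar r,z(\bar r))$, which is at least $3\epsilon$ by (3). From (1), (4) and $\bar u_1\le2$,

$$\bar W-W(r,z)\ \ge\ \Big(\frac{\epsilon^2}2-\frac{3\epsilon^2}8\Big)\sum_j(r_j-\bar r_j)^++\frac{\epsilon^2\bar u_1}{16}\sum_j(\bar r_j-r_j)^+ ,$$

with strict inequality unless $z=z(r)$. Hence $(\bar r,z(\bar r))$ is the unique optimal decision, and its target excess is $\tilde x^{k+1}$.

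*Step 2 of Algorithm 2.* It suffices to show that $f(a\bar u,\tilde x(r,z))<\bar W$ whenever $a\ne1$.

For $a>1$, this follows from (2), since $\psi(a\bar u,r)\ge\psi(\bar u,r)$ and $\ell'\bar u>0$.

For $a<1$, the anchor bounds the minimum in (2) by $a$. The inequality $(av-1)^+\ge a(v-1)^+-(1-a)$ gives $\psi(a\bar u,r)\ge a\psi(\bar u,r)-2(1-a)$. Therefore

$$f(a\bar u,\tilde x(r,z))\le aW(r,z)+2\epsilon(1-a)<\bar W .$$

Finally, if $t^{k+1}\ne t^k$ then $\tilde x^{k+1}\ne\tilde x^k$. Uniqueness in Step 2 gives

$$\alpha(\tilde x^{k+1})\ge f(\bar u,\tilde x^{k+1})>f(\bar u,\tilde x^k)=\alpha(\tilde x^k),$$

which is Property 2. ■

**Remark 1** Lam et al. state Algorithm 2 for sets $\mathcal X$ with nonempty interior, and this can be arranged. Let $\omega_i$ be the loss scenario of objective $i$, and let $p_\omega$ denote the scenario probabilities. Let $\mathcal E$ be the full-dimensional polytope of arrays $\tilde v$ satisfying

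$$2\sum_{\omega\ne\omega_i}p_\omega|v_i(\omega)|\le-p_{\omega_i}v_i(\omega_i)\le1\qquad\forall i\in N .$$

For $u>0$, $\tilde x\in\mathcal X$ and nonzero $\tilde v\in\mathcal E$,

$$f(u,\tilde x+\tilde v)-f(u,\tilde x)\le\sum_iu_i\Big(p_{\omega_i}v_i(\omega_i)+\sum_{\omega\ne\omega_i}p_\omega|v_i(\omega)|\Big)<0 .$$

Replacing $\mathcal X$ by $\mathcal X+\mathcal E$ therefore changes no step of the runs.

**Remark 2** The instances also belong to the mean-support ambiguity model of Lam et al. Identify the scenarios with the vertices of a simplex, extend each target excess affinely, and prescribe the mean of the scenario distribution. By concavity, the worst distribution on the simplex is the unique one on its vertices with that mean.

## 4 Limits of prediction

### 4.1 The undecidable cases

A *FRACTRAN program* is a list $\varphi_1,\dots,\varphi_Q$ of positive rationals. Given a positive integer $G$, it repeatedly replaces $G$ by $\varphi_qG$, where $q$ is the least index for which this product is an integer. It halts when there is no such index. Conway (1987) shows that these programs simulate register machines. In particular, there is a fixed program for which the set of halting inputs is undecidable. We fix such a program.

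**Proposition 2** *There is a circuit $\Phi:\mathbb R^3\to\mathbb R^2$, and a rational starting point $t^0(G)$ computable from $G$, whose orbit is admissible for every $G\ge1$. If the program halts on $G$, the orbit reaches the fixed point $(H,1)$. Otherwise $t_1^k<1$ and $t^{k+1}\ne t^k$ for all $k$.*

**Proof :** Let $D\ge2$ be a common multiple of the denominators of the $\varphi_q$. Put

$$\mu_0=D+1,\qquad\mu_q=(D+1)\varphi_q\quad(q=1,\dots,Q).$$

Each $\mu_q$ exceeds $1$, and each $D\mu_q$ is an integer.

Whether $\varphi_qG$ is an integer depends only on $G$ modulo $D$. Since $D+1\equiv1 \pmod D$, multiplying the current integer by a power of $D+1$ changes neither the subsequent choices of fractions nor halting. We may therefore assume that the input satisfies $3\cdot8^{-G}\le\epsilon$.

*Encoding.* Consider the following affine functions of $r$:

$$s=1-r_2,\qquad d=r_2-r_1,\qquad y=(2Q+2)(d-s),\qquad w=1-r_3-d .$$

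When $r=R(t)$, we have

$$t=(1-s-d,\ 1-s),\qquad \frac{t_1}{t_2}=1-\frac d{1-s},\qquad w=\frac{sd}{1-s}.\tag{5}$$

A *configuration* is a triple of integers $(q,A,B)$ with $0\le q\le Q$ and $A,B\ge1$. We say that $t$ *encodes* it if

$$s=8^{-B},\qquad y/s-2q\in[8^{-A},\,4\cdot8^{-A}] .$$

In that case $s<d<2s$, so (5) gives

$$s^2\le w\le4s^2 .\tag{6}$$

Thus an approximate square of $s$ is available as an affine function of $R(t)$.

*Rules.* For $0\le q\le Q$, define the intervals

$$K_{q,0}=2q+[0,\,4\cdot8^{-D-1}],\qquad K_{q,j}=2q+[8^{-j},\,4\cdot8^{-j}]\quad(1\le j\le D).$$

Any two of them are at distance at least $\gamma=8^{-D}/2$. If $t$ encodes $(q,A,B)$, then $y/s\in K_{q,0}$ when $A>D$, and $y/s\in K_{q,A}$ otherwise.

To each interval we attach a rule giving new values $(\hat s,\hat d)$ as rational linear functions of $(s,y,w)$. Where $\hat y$ is specified, we set $\hat d=\hat s+\hat y/(2Q+2)$.

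1. **Countdown**, on $K_{q,0}$. With $\lambda=8^{-(\mu_q-1)D}$, set
$$\hat s=\lambda s,\qquad\hat y=\lambda\big(2qs+8^D(y-2qs)\big).$$
The new point encodes $(q,\ A-D,\ B+(\mu_q-1)D)$.

2. **Halt**, on $K_{0,j}$ when $j\ge1$ and no $\varphi_ij$ is an integer. Set $(\hat s,\hat d)=(0,-s)$.

3. **Reload**, on any other $K_{q,j}$ for which $j\ge1$ and $(\mu_q-1)j$ is an integer. If $q\ge1$, let $\hat q=0$. If $q=0$, let $\hat q$ be the least $i$ for which $\varphi_ij$ is an integer. With $\lambda=8^{-(\mu_q-1)j}$, set
$$\hat s=\lambda s,\qquad\hat y=2\hat q\lambda s+\lambda^2w .$$
By (6), $\hat y/\hat s-2\hat q\in[\hat s,4\hat s]$. So the new point encodes $(\hat q,\hat B,\hat B)$, where $\hat B=B+(\mu_q-1)j$.

The remaining intervals will never be visited, and we attach the zero rule to them.

*Simulation.* Suppose that $t$ encodes $(q,G,G)$ and that $\mu_qG$ is an integer. Write $G=hD+j$ with $1\le j\le D$. After $h$ countdowns, the configuration is

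$$\big(q,\ j,\ G+(\mu_q-1)hD\big).$$

The number $(\mu_q-1)j=(\mu_q-1)G-h(\mu_q-1)D$ is a positive integer. So the next rule is either a halt or a reload to $(\hat q,\mu_qG,\mu_qG)$.

Since $j\equiv G\pmod D$, a round that starts at $(0,G,G)$ ends in a halt exactly when the program has no applicable fraction at $G$. Otherwise it selects the correct index $\hat q$. Then $\mu_{\hat q}\mu_0G$ is an integer, and a second round leads to

$$(0,\hat G,\hat G),\qquad\hat G=(D+1)^2\varphi_{\hat q}G .$$

Let $t^0(G)$ be the point with $s=8^{-G}$ and $y=s^2$, which encodes $(0,G,G)$. The halt rule is eventually used if and only if the program halts on $G$.

*The circuit.* For an interval $K=[K^-,K^+]$ with rule $(\hat s_K,\hat d_K)$, put

$$\chi_K=\Big(s-\gamma^{-1}\max\{0,\ K^-s-y,\ y-K^+s\}\Big)^+ .$$

At an encoding point, $\chi_K=s$ for the interval containing $y/s$, and $\chi_K=0$ for all other intervals. When $s=0$, every $\chi_K$ vanishes. Define

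$$S(r)=\sum_K\max\{-\chi_K,\min\{\hat s_K,\chi_K\}\},$$

$$E(r)=\sum_K\max\{-\chi_K,\min\{\hat d_K,\chi_K\}\}+\max\{2\min\{d,0\},\,1-H\},$$

and let $\Phi=(1-S-E,\ 1-S)$. This is a circuit.

Each rule used in the simulation has $|\hat s|\le s$ and $|\hat d|\le s$, so its output is not truncated. The last term of $E$ vanishes when $d>0$. Hence $\Phi$ carries out the rules.

After a halt we have $s=0$ and $d<0$. From then on $\Phi$ keeps $s=0$ and replaces $d$ by $\max\{2d,1-H\}$. The orbit reaches the fixed point $(H,1)$ in finitely many steps.

*Admissibility.* A countdown or reload increases $B$ by a positive integer. So $\hat s\le s/8$ and $\hat d<2\hat s<d$. By (5), each of $t_1$, $t_2$ and $t_1/t_2$ strictly increases and stays below $1$. Initially they are all at least $1-3s\ge1-\epsilon$. After a halt, $R(t)=(t_1,1,t_1)$, with $t_1$ nondecreasing in $(1,H]$. ■

**Theorem 2** *For every rational $\delta\in(0,1/2)$, there is a fixed instance with two objectives and nine scenarios, and a computable sequence of starting solutions $\tilde x^0(G)$, $G=1,2,\dots$, for which Algorithm 1 has the following properties.*

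1. *Every step of every one of these runs has a unique optimal solution.*
2. *Each run either is finite with $\alpha^\infty>1-\delta$, or is infinite with $\alpha^\infty<\delta$.*
3. *The set of $G$ for which the first alternative holds is undecidable.*

*The same is true of Algorithm 2 on a fixed instance with three objectives and ten scenarios. Consequently, the prediction problem is undecidable for Algorithm 1 for every $n\ge2$, and for Algorithm 2 for every $n\ge3$.*

**Proof :** Apply Theorem 1 to the circuit of Proposition 2, including the anchor for Algorithm 2.

If the program halts on $G$, the run improves strictly until the orbit reaches $(H,1)$, and it ends at a level above $1-\delta$. Otherwise the run improves strictly forever. In that case the proof of Theorem 1 bounds every level by $17\epsilon<\delta$.

For larger $n$, add objectives with constant target excess $1$. They never belong to $N(\tilde x)$ and do not affect either step. ■

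**Corollary 1** *For each algorithm, on its instance and starting solutions from Theorem 2:*

1. *No computable function of $\tilde x^0$ bounds the number of iterations needed to exceed the level $\delta$, even among runs that end above $1-\delta$.*
2. *No computable termination criterion stops every run at an iterate with $\alpha(\tilde x^k)\ge\alpha^\infty-(1-2\delta)$. This holds even if the criterion may inspect the whole instance and history.*

**Proof :** Either device would supply an iterate whose level exceeds $\delta$ exactly when $\alpha^\infty>1-\delta$. Evaluating $\alpha$ at that iterate would decide the set in Theorem 2. ■

### 4.2 The decidable cases

With one objective fewer, a run is governed by a single real parameter. We show that an infinite run then always has a finite certificate for its limit level.

We use two standard facts. First, the first-order theory of the real field is decidable, and the sets it defines are semialgebraic (Tarski, 1951). Second, the domain of a semialgebraic function of one variable splits into finitely many points and open intervals, such that on each interval the function is either constant or continuous and strictly monotone (van den Dries, 1998, Chapter 3).

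**Theorem 3** *Under the conventions of Definition 1, the prediction problem is decidable for Algorithm 1 when $n=1$, and for Algorithm 2 when $n\le2$.*

**Proof :** Simulating the run settles the question if the run is finite or if $\alpha^\infty>\theta$. We describe a search, carried out in parallel, that settles the remaining case.

The output of Step 2 of Algorithm 2 is unchanged when $u$ is multiplied by a positive number. Indeed, this only rescales the optimal set and its lexicographic minimum. So a run of Algorithm 2 that reaches $|I|=1$ is finite. We therefore need to consider only $I=N$, with $n=1$ for Algorithm 1 and $n=2$ for Algorithm 2.

Describe $u$ by the parameter $\sigma=u_1/(1+u_1)$ in the first case, and by $\sigma=u_1/(u_1+u_2)$ in the second. Let $\mathcal D$ be the set of $\sigma\in(0,1)$ for which Step 2 has positive value and its output $\xi(\sigma)$ satisfies $N(\xi(\sigma))=N$. For $\sigma\in\mathcal D$, put $g(\sigma)=\alpha(\xi(\sigma))$, and let $T(\sigma)$ be the parameter returned by Step 1 at $\xi(\sigma)$.

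The set $\mathcal D$ and the functions $g$ and $T$ have first-order definitions that can be computed from the instance. Since the algorithms never decrease $\alpha$,

$$g(T(\sigma))\ge g(\sigma)\qquad\text{whenever }\sigma,T(\sigma)\in\mathcal D.\tag{7}$$

Let $\sigma^k$ be the parameter of $u^k$. Call a pair of integers $(k,p)$ a *certificate* if $N(\tilde x^k)=N$ and some union $U$ of $p$ open intervals satisfies

$$\sigma^k\in U\subseteq\mathcal D,\qquad T(U)\subseteq U,\qquad g\le\theta\ \text{ on }U .$$

For given $(k,p)$, the existence of $U$ is a first-order sentence with rational coefficients, so it can be tested. A certificate implies $\alpha^\infty\le\theta$. It remains to show that every infinite run with $\alpha^\infty\le\theta$ has one.

In such a run all $\sigma^k$ lie in $\mathcal D$, and $g(\sigma^k)$ increases strictly to $\alpha^\infty$. Split $\mathcal D$ into pieces for $g$ as described above. A point, or an interval on which $g$ is constant, is visited at most once. Let $L_1,\dots,L_p$ be the pieces visited infinitely often. On each of them, $g$ is continuous and strictly monotone. For $\lambda<\alpha^\infty$, put

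$$L_j(\lambda)=\{\sigma\in L_j:\lambda<g(\sigma)<\alpha^\infty\},\qquad U(\lambda)=\bigcup_{j=1}^pL_j(\lambda).$$

Each $L_j(\lambda)$ is an open interval containing infinitely many $\sigma^k$. As $\lambda\uparrow\alpha^\infty$, one of its endpoints stays fixed and the other tends to it. Also, $U(\lambda)$ contains $\sigma^k$ for all large $k$.

Fix $\lambda_0<\alpha^\infty$, and let $Y=\{\sigma\in\mathcal D:T(\sigma)\in U(\lambda_0)\}$. This set contains $\sigma^k$ for all large $k$, so it meets every $L_j(\lambda)$. It is semialgebraic, and hence a finite union of points and intervals. It must therefore contain $L_j(\lambda)$ for every $j$, once $\lambda\ge\lambda_0$ is close enough to $\alpha^\infty$.

For this $\lambda$ and any $\sigma\in U(\lambda)$, we have $T(\sigma)\in U(\lambda_0)$, and $g(T(\sigma))>\lambda$ by (7). Thus $T(U(\lambda))\subseteq U(\lambda)$. Since $g<\alpha^\infty\le\theta$ on $U(\lambda)$, the pair $(k,p)$ is a certificate for all large $k$. ■

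The runs in Theorem 2 use numbers of unbounded length. The next result shows that prediction remains hard in the decidable cases, even when all iterates are short.

**Theorem 4** *The prediction problem is PSPACE-hard for Algorithm 1 with one objective and four scenarios, and for Algorithm 2 with two objectives and five scenarios. This holds even if the run is finite, every step has a unique solution of polynomial encoding length, and $\alpha^\infty\notin[\delta,1-\delta]$.*

**Proof :** Given a Boolean circuit $\Gamma:\{0,1\}^b\to\{0,1\}^b$ and a string $v^0$, it is PSPACE-complete to decide whether the first bit of the $2^b$-th iterate of $v^0$ is $1$. This is the standard circuit iteration problem (see Fearnley and Savani, 2015).

Identify strings with integers in $[0,2^b)$. Represent a time $k\in\{0,\dots,2^b\}$ and a string $v$ by

$$Y=2^bk+v,\qquad \tau(Y)=1-\epsilon+\epsilon\,2^{-2b-1}Y\in[1-\epsilon,1).$$

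A circuit in the sense of Definition 2 can recover the bits of $Y$ from $\tau(Y)$. Indeed, the coefficient of $2^j$ in an integer $Y\in[0,2^{j+1})$ is $\min\{1,(Y-2^j+1)^+\}$, and we can subtract this term and repeat. Boolean operations are given by $\max$, $\min$ and $a\mapsto1-a$.

A circuit of polynomial size can therefore compute two quantities. The first is $\hat Y$, equal to $2^b(k+1)+\Gamma(v)$ if $k<2^b$, and to $Y$ otherwise. The second is the bit $\beta$, equal to $1$ exactly when $k=2^b$ and the first bit of $v$ is $1$. Put

$$\Phi(t)=\min\big\{H,\ \max\{t,\ \tau(\hat Y),\ \beta H\}\big\}.$$

The orbit of $\tau(v^0)$ increases strictly for $2^b$ steps while remaining below $1$. It then stays where it is if the answer is no, and moves to the fixed point $H$ if the answer is yes. In both cases it is admissible.

Apply Theorem 1 with $n_0=1$, including the anchor for Algorithm 2, and take $\theta=1/2$. The instance and all its iterates have polynomial encoding length. ■

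For a fixed simple choice of $\Gamma$, these runs take at least $2^b$ iterations on instances of size polynomial in $b$. With one objective, Algorithm 2 finds a global optimum in a single iteration (Lam et al., Theorem 7). That behavior is thus already lost with two objectives.

### 4.3 Example: comparing Algorithms 1 and 2

For the same scaling parameters, Step 2 of Algorithm 2 has at least the value of Step 2 of Algorithm 1. Lam et al. note in their Remark 1 that this need not order the resulting S-MOS levels, although their experiments favor Algorithm 2. We show that the order can be reversed by nearly the whole range of the criterion.

**Proposition 3** *There is an instance with two objectives and three scenarios, and a starting solution, for which Algorithm 1 exceeds $1-\delta$ after one iteration while Algorithm 2 has $\alpha^\infty<\delta$. This holds under any tie-breaking rule.*

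**Proof :** Take scenarios with probabilities $1-2\epsilon$, $\epsilon$, $\epsilon$ and target excesses $(m_1,m_2)$, $(-\ell_1/\epsilon,0)$, $(0,-\ell_2/\epsilon)$. Let $(m_1,m_2,\ell_1,\ell_2)$ range over the triangle with vertices

$$O=(1,1,\epsilon,1-4\epsilon),\quad A=(1,H,\epsilon,1-5\epsilon),\quad B=(2,2,2\epsilon,2-12\epsilon).$$

Then

$$f(u,\tilde x)=(1-2\epsilon)\min\{u_1m_1,u_2m_2,1\}-\ell'u .$$

As in the proof of Theorem 1, the vector $u=(1/m_1,1/m_2)$ is the unique solution of Step 1 whenever its value is positive. Hence

$$\alpha(O)=\epsilon,\qquad\alpha(A)\ge1-4\epsilon,\qquad\alpha(B)=3\epsilon .$$

Start at $O$, so that $u^0=(1,1)$. On the triangle, $1\le m_1\le m_2$.

Step 2 of Algorithm 1 therefore minimizes $\ell_1+\ell_2$, and its unique solution is $A$.

In Step 2 of Algorithm 2, the best scale is $a=1/m_1$, so the step minimizes $(\ell_1+\ell_2)/m_1$. This ratio equals $1-3\epsilon$, $1-4\epsilon$ and $1-5\epsilon$ at $O$, $A$ and $B$, so the unique solution is $B$. Step 1 then returns $(1/2,1/2)$, which is proportional to $u^0$. Algorithm 2 therefore remains at $B$. ■

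Remark 1 applies to this instance as well. Two objectives are necessary for such an example, because Algorithm 2 is exact for one.

## 5 Conclusion

For finite-scenario polyhedral instances in exact arithmetic, the convergence guarantee of Lam et al. cannot be supplemented by a computable rate, or by a computable stopping rule that ensures near-convergence. This is so from two objectives on for Algorithm 1, and from three on for Algorithm 2. With one objective fewer, prediction is decidable under the conventions of Definition 1, but PSPACE-hard. The extra scale variable of Algorithm 2 thus postpones undecidability by exactly one objective, although it can also lead to a much worse solution. Our instances are worst-case constructions, and they are consistent with the fast convergence observed in blending problems. They show that an explanation of that behavior must use further structure of the distribution or of the feasible set.
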